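\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Accelerated SGD by Jensen's inequality]{Jensen's inequality gives the convergence rate of accelerated stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laborde and Oberman proved that a version of Nesterov's method with stochastic gradients and decreasing learning rate has last iterate error at most $4\sigma^2/(\mu(k+k_0))$ on smooth, strongly convex functions. We give a short proof, for the same algorithm and with the same constants. Once the objective is replaced by its tangent plane in the Lyapunov function, the accelerated contraction is a single application of Jensen's inequality. The only other ingredient is a two line estimate for a gradient step, which also handles the convex case. In that case we recover the $\log(k)/\sqrt{k}$ rate, and we correct one constant which, as an example shows, is false in the original statement.
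\end{abstract}

\maketitle

\section{Introduction}

\citet{LO} obtained two accelerated stochastic gradient descent (A-SGD) algorithms by discretizing, with a decreasing learning rate, systems of ODEs for Nesterov's method. Their main result is the dissipation of a Lyapunov function in the strongly convex case, together with the optimal $\mathcal O(1/k)$ rate for the last iterate which follows from it. The proof of the dissipation takes several pages of algebra, and the convex case needs a second computation. The purpose of this note is to prove both results with almost no algebra. The proofs use only the definitions below.

\subsubsection*{Notation:}
Throughout, $f:\mathbb R^N\to\mathbb R$ is convex and differentiable, $x^*$ is a minimizer, and $f^*=f(x^*)$. The tangent plane at $y$ is
\[
\ell_y(p)=f(y)+\langle\nabla f(y),p-y\rangle ,
\]
so convexity says that $\ell_y\le f$. We always assume that $f$ is $L$-smooth,
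\begin{equation}\label{smooth}
f(p)\le \ell_y(p)+\frac L2|p-y|^2\qquad\text{for all }p,y.
\end{equation}
In the strongly convex case we also assume, for some $0<\mu\le L$, that
\begin{equation}\label{strong}
f(p)\ge \ell_y(p)+\frac \mu2|p-y|^2\qquad\text{for all }p,y,
\end{equation}
and we set $C_f=L/\mu$.

\subsection{Stochastic gradients}
At step $k$ the algorithm queries a point $y_k$ and receives $g_k=\nabla f(y_k)+e_k$, where
\begin{equation}\label{noise}
\EE[e_k\mid\F_k]=0,\qquad \EE[|e_k|^2\mid\F_k]\le\sigma^2 .
\end{equation}
Here $\F_k$ is the history before the query is answered. The learning rates $h_k$ are deterministic, and $0<h_k\le 1/\sqrt L$.

\subsection{Convergence rates for the last iterate}
Table~\ref{table} lists the rates proved here. In the strongly convex case they are those of \citet[Propositions 3.5 and 3.7]{LO}, with no loss in the constants or in the range of learning rates.

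In the convex case, \citet[Proposition 5.4]{LO} state the bound in the last row with $16$ in place of $\theta_k^2$. That statement is false in general (Remark~\ref{rem:false}). We prove the corrected bound, which keeps the original noise term. We also show that, when $\sigma>0$, the original bound holds for all large $k$.

\begin{table}[ht]
\caption{Bounds on $\EE[f(x_k)-f^*]$. $E_0^{SC}$ and $E_0^C$ are the initial values of the Lyapunov functions. In the second row $2\sqrt{C_f}\le k_0\le4\sigma^2/(\mu E_0^{SC})$. In the third, $\theta_k$ is an explicit sequence which increases from $1$ to $4$.}
\label{table}
\centering
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|c|c|c|c|}
\hline
Case & $h_k$ & Rate & Proposition\\
\hline
strongly convex & $h$ & $(1-h\sqrt\mu)^kE_0^{SC}+\dfrac{h\sigma^2}{\sqrt\mu}$ & \ref{prop:rateSC}(i)\\
\hline
strongly convex & $\dfrac{2}{\sqrt\mu\,(k+k_0)}$ & $\dfrac{4\sigma^2}{\mu(k+k_0)}$ & \ref{prop:rateSC}(ii)\\
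\hline
convex & $\dfrac{c}{(k+1)^{3/4}}$ & $\dfrac{E_0^C/(\theta_k^2c^2)+c^2\sigma^2(1+\log k)}{\sqrt k}$ & \ref{prop:rateC}\\
\hline
\end{tabular}
\end{table}

\subsection{Outline of the proof}
Suppose that $x^*=0$ and $f^*=0$. In the strongly convex case the Lyapunov function is $f(x)+\frac\mu2|v|^2$, and it should contract by the factor $1-a$, where $a=h\sqrt\mu$. One iteration mixes $(x,v)$ into a pair $(y,z)$, and then takes a gradient step in each variable. Consider the convex function
\[
T(p,q)=\ell_y(p)+\frac\mu2|q|^2 .
\]
Each hypothesis on $f$ is used once, and concerns one value of $T$:
\begin{itemize}
\item by smoothness, the new Lyapunov value is at most $T(y-az,z)$, up to noise;
\item by convexity, $T(x,v)$ is at most the old Lyapunov value;
\item by strong convexity, $T(0,y)\le0$.
\end{itemize}
The first of these three points is the average of the other two, with weights $1-a$ and $a$. Jensen's inequality finishes the proof.

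For comparison, \citet[Lemmas 3.3 and 3.4]{LO} estimate the increments of the two terms of the Lyapunov function separately. They use smoothness twice, strong convexity twice and a polarization identity, and then cancel cross terms and check the sign of the accumulated coefficient of $|x-y|^2$. Here neither $|x-y|^2$ nor any inner product between iterates appears.

\subsection{Other related work}
The Lyapunov functions come from \citet{SBC} and \citet{WRJ}. For exact gradients, short proofs of acceleration are given by \citet{BG}, \citet{Liu} and \citet{ZMY}. In the strongly convex case these proofs expand the change in the potential and collect terms. For convex $f$ there are very short deterministic proofs in \citet[Theorem 5.10]{Chewi} and in the survey \citet[Section 4.5]{Gasnikov}. The latter views acceleration as gradient descent in moving coordinates. It relies on $x_{k+1}$ being an average of $x_k$ and $v_{k+1}$, which fails for A-SGD when $h_k<1/\sqrt L$.

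For stochastic gradients, rates of order $\sigma^2/(\mu k)$ are known for other accelerated methods. They were obtained by \citet{GL} through proximal inequalities, by \citet{CDO} through approximate duality gaps, by \citet{KM} through estimate sequences, and by \citet{Aybat} through a matrix inequality and restarts. See \citet{GW} for a Lyapunov analysis beyond convexity.

The ingredients of our argument are classical. Evaluating the tangent plane at an average of $x_k$ and $x^*$ is the device used by \citet{Tseng}. An intermediate point like $z$, combined with convexity of the squared distance, appears in \citet{Nesterov} and in \citet{GL}, which is the closest earlier analysis. Alternating mixing with gradient steps is the viewpoint of \citet{Even}. The passage from dissipation to rates is the usual induction for SGD \citep{BCN}. The contribution of this note is the identity \eqref{key} between pairs of points, which lets one inequality for $T$ replace the separate estimates and their recombination. We have not seen the argument in this form elsewhere.

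\medskip
\paragraph{\textbf{Organization:}}
Section~\ref{sec:splitSC} rewrites the strongly convex algorithm, and Section~\ref{sec:SC} proves the dissipation and the rates. Sections~\ref{sec:splitC} and~\ref{sec:C} do the same in the convex case. The remarks are not needed for the proofs. \emph{From now on we translate so that $x^*=0$ and $f^*=0$}, which affects neither algorithm.

\section{Splitting of A-SGD: strongly convex case}\label{sec:splitSC}

The algorithm of \citet{LO} starts from any $(x_0,v_0)$ and reads
\begin{equation}\label{algSC}\tag{A-SGD-SC}
\left\{
\begin{aligned}
y_k&=(1-w_k)x_k+w_kv_k,\qquad w_k=\frac{h_k\sqrt\mu}{1+h_k\sqrt\mu},\\
x_{k+1}&=x_k+w_k(v_k-x_k)-\frac{h_k}{\sqrt L}\,g_k,\\
v_{k+1}&=v_k+w_k(x_k-v_k)-\frac{h_k}{\sqrt\mu}\,g_k .
\end{aligned}
\right.
\end{equation}
Let $z_k=(1-w_k)v_k+w_kx_k$ be the mirror image of $y_k$ in the segment $[x_k,v_k]$. Then
\begin{equation}\label{split}
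x_{k+1}=y_k-\frac{h_k}{\sqrt L}\,g_k,\qquad v_{k+1}=z_k-\frac{h_k}{\sqrt\mu}\,g_k .
\end{equation}
Put $a_k=h_k\sqrt\mu=w_k/(1-w_k)$, and note that $0<a_k\le\sqrt{\mu/L}\le1$. The points $y_k$ and $z_k$ lie at the fractions $w_k$ and $1-w_k$ of the way from $x_k$ to $v_k$, so $y_k-x_k=a_k(z_k-x_k)$. By symmetry, $z_k-v_k=a_k(y_k-v_k)$. Together, these two relations say that
\begin{equation}\label{key}
(y_k-a_kz_k,\;z_k)=(1-a_k)\,(x_k,v_k)+a_k\,(0,y_k).
\end{equation}

\section{Convergence of A-SGD: strongly convex case}\label{sec:SC}

\subsection{Dissipation of the Lyapunov function}

\begin{definition}
Along \eqref{algSC}, set $E_k^{SC}=f(x_k)-f^*+\frac\mu2|v_k-x^*|^2$. The initial point may be random, provided $\EE[E_0^{SC}]<\infty$.
\end{definition}

In both cases the noise enters through the quantity
\begin{equation}\label{beta}
\beta_k(m,z)=h_k|e_k|^2+\Big\langle\Big(2h_k-\frac1{\sqrt L}\Big)\nabla f(y_k)-\sqrt m\,z,\;e_k\Big\rangle .
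\end{equation}
If $m$ and $z$ are $\F_k$-measurable, then $\EE[\beta_k(m,z)\mid\F_k]\le h_k\sigma^2$ by \eqref{noise}.

\begin{proposition}\label{prop:dissSC}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $h_k\le1/\sqrt L$. For arbitrary errors $e_k$, the iterates of \eqref{algSC} satisfy
\begin{equation}\label{pathSC}
E^{SC}_{k+1}\le(1-h_k\sqrt\mu)\,E^{SC}_k+h_k\beta_k(\mu,z_k).
\end{equation}
Consequently, under \eqref{noise},
\begin{equation}\label{meanSC}
\EE[E^{SC}_{k+1}]\le(1-h_k\sqrt\mu)\,\EE[E^{SC}_k]+h_k^2\sigma^2 .
\end{equation}
\end{proposition}

The only computation is the following lemma, which uses no convexity.

\begin{lemma}[Gradient step]\label{lem}
Let $f$ be $L$-smooth and $h_k\le1/\sqrt L$. For every $m>0$ and every $z$,
\[
f\Big(y_k-\frac{h_k}{\sqrt L}g_k\Big)+\frac m2\Big|z-\frac{h_k}{\sqrt m}g_k\Big|^2
\le \ell_{y_k}\big(y_k-h_k\sqrt m\,z\big)+\frac m2|z|^2+h_k\beta_k(m,z).
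\]
\end{lemma}

\begin{proof}
Drop the index $k$. By \eqref{smooth} and expansion of the square, the left hand side is at most
\[
f(y)-h\sqrt m\,\langle g,z\rangle+\frac m2|z|^2+h^2|g|^2-\frac h{\sqrt L}\langle\nabla f(y),g\rangle .
\]
Substitute $g=\nabla f(y)+e$. The terms containing $e$ add up to $h\beta(m,z)$. The others add up to
\[
\ell_y(y-h\sqrt m\,z)+\frac m2|z|^2+h\Big(h-\frac1{\sqrt L}\Big)|\nabla f(y)|^2,
\]
and the last term is nonpositive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dissSC}]
The function $T(p,q)=\ell_{y_k}(p)+\frac\mu2|q|^2$ is convex. We have $T(x_k,v_k)\le E_k^{SC}$ because $\ell_{y_k}\le f$, and $T(0,y_k)\le f(0)=0$ by \eqref{strong}. Hence
\begin{align*}
E^{SC}_{k+1}-h_k\beta_k(\mu,z_k)
&\le T(y_k-a_kz_k,\,z_k)&&\text{by \eqref{split} and Lemma~\ref{lem}}\\
&\le(1-a_k)\,T(x_k,v_k)+a_k\,T(0,y_k)&&\text{by \eqref{key} and Jensen's inequality}\\
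&\le(1-a_k)\,E_k^{SC}.
\end{align*}
This is \eqref{pathSC}. Conditioning on $\F_k$ and then taking expectations gives \eqref{meanSC}.
\end{proof}

\begin{remark}\label{rem:misprints}
Since $z_k=x_k-y_k+v_k$, this is Proposition 3.2 of \citet{LO} with two misprints removed. Their statement has the opposite sign on $1/\sqrt L$ in \eqref{beta}, and $h_k\sigma^2$ in \eqref{meanSC}. Their lemmas yield the form given here, and their rates use $h_k^2\sigma^2$. This form is sharp: if $f(x)=Lx^2/2$, $\mu=L$, $h_k=1/\sqrt L$ and $x_k=v_k$, then both sides of \eqref{pathSC} equal $h_k^2e_k^2$. Note also that our proof needs \eqref{strong} only at $p=x^*$.
\end{remark}

\subsection{Convergence rates for the last iterate}

\begin{proposition}\label{prop:rateSC}
In the setting of Proposition~\ref{prop:dissSC}, assume \eqref{noise}.
\begin{enumerate}
\item[(i)] If $h_k=h\le1/\sqrt L$ and $r=1-h\sqrt\mu$, then for all $k\ge0$,
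\[
\EE[E_k^{SC}]\le r^k\,\EE[E_0^{SC}]+(1-r^k)\frac{h\sigma^2}{\sqrt\mu}.
\]
\item[(ii)] If $h_k=\frac2{\sqrt\mu(k+k_0)}$, where $k_0\ge2\sqrt{C_f}$ and $\EE[E_0^{SC}]\le\frac{4\sigma^2}{\mu k_0}$, then for all $k\ge0$,
\[
\EE[f(x_k)-f^*]\le\EE[E_k^{SC}]\le\frac{4\sigma^2}{\mu(k+k_0)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that numbers $B_k$ satisfy $(1-a_k)B_k+h_k^2\sigma^2\le B_{k+1}$. By \eqref{meanSC} and induction,
\begin{equation}\label{compare}
\EE[E_k^{SC}]-B_k\le\big(\EE[E_0^{SC}]-B_0\big)\prod_{i<k}(1-a_i).
\end{equation}
For (i), take the constant $B_k=h\sigma^2/\sqrt\mu$. For (ii), note that $h_k\le1/\sqrt L$ because $k_0\ge2\sqrt{C_f}$. Write $n=k+k_0$ and take $B_k=4\sigma^2/(\mu n)$. Then $a_k=2/n$ and $h_k^2\sigma^2=B_k/n$, so
\[
(1-a_k)B_k+h_k^2\sigma^2=\frac{n-1}{n}B_k\le\frac n{n+1}B_k=B_{k+1}.
\]
The right hand side of \eqref{compare} is nonpositive by assumption.
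\end{proof}

\begin{remark}
\citet{LO} assume $E_0^{SC}\le E_{crit}=2\sigma^2/\sqrt{\mu L}$ and choose $k_0=\max\{2\sqrt{C_f},\,4\sigma^2/(\mu E_0^{SC})\}$. Under their assumption the maximum is attained by the second entry, so (ii) applies. Their warm start is covered as well. By (i), $K$ steps with $h=1/\sqrt L$ give $\EE[E_K^{SC}]\le E_{crit}$ as soon as $r^KE_0^{SC}\le E_{crit}/2$, and then (ii) applies from $(x_K,v_K)$ with $k_0=2\sqrt{C_f}$.

The warm start can also be skipped. Since $1-2/n\le n^2/(n+1)^2$, inequality \eqref{compare} gives, for any initial point and any $k_0\ge2\sqrt{C_f}$,
\[
\EE[E_k^{SC}]\le\frac{4\sigma^2}{\mu(k+k_0)}+\frac{k_0^2\,\EE[E_0^{SC}]}{(k+k_0)^2}.
\]
\end{remark}

\section{Splitting of A-SGD: convex case}\label{sec:splitC}

Let $t_k=\sum_{i=0}^kh_i$ and $t_{-1}=0$. The convex algorithm of \citet{LO} starts from a given point $x_0=v_0$ and reads
\begin{equation}\label{algC}\tag{A-SGD-C}
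\left\{
\begin{aligned}
y_k&=(1-w_k)x_k+w_kv_k,\qquad w_k=\frac{2h_k}{t_k},\\
x_{k+1}&=y_k-\frac{h_k}{\sqrt L}\,g_k,\\
v_{k+1}&=v_k-\frac{h_kt_k}2\,g_k .
\end{aligned}
\right.
\end{equation}
This is the step of Lemma~\ref{lem} with $z=v_k$ and $m=m_k:=4/t_k^2$. Since $h_k\sqrt{m_k}=w_k$, the counterpart of \eqref{key} is
\begin{equation}\label{keyC}
y_k-h_k\sqrt{m_k}\,v_k=(1-w_k)\,x_k+w_k\cdot0 .
\end{equation}
As in their derivation, $y_k$ is required to be a convex combination of $x_k$ and $v_k$. That is, we assume $w_k\le1$ for $k\ge1$, which holds for every nonincreasing learning rate. At the first step $w_0=2$, but $y_0=x_0$.

\section{Convergence of A-SGD: convex case}\label{sec:C}

\subsection{Dissipation of the Lyapunov function}

\begin{definition}
Along \eqref{algC}, set $E_k^C=t_{k-1}^2\,(f(x_k)-f^*)+2|v_k-x^*|^2$.
\end{definition}

\begin{proposition}\label{prop:dissC}
Let $f$ be convex and $L$-smooth, let $h_k\le1/\sqrt L$, and let $w_k\le1$ for $k\ge1$. For arbitrary errors $e_k$, the iterates of \eqref{algC} satisfy
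\[
E^C_{k+1}\le E_k^C+h_kt_k^2\,\beta_k(m_k,v_k).
\]
Consequently, under \eqref{noise},
\begin{equation}\label{meanC}
\EE[E^C_{k+1}]\le\EE[E_k^C]+h_k^2t_k^2\sigma^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\ell_{y_k}(0)\le f(0)=0$ and $(1-w_k)\ell_{y_k}(x_k)\le(1-w_k)f(x_k)$. For $k=0$ the latter is an equality, because $y_0=x_0$. Multiply Lemma~\ref{lem} by $t_k^2$ and use \eqref{keyC}. Since $\ell_{y_k}$ is affine,
\begin{align*}
E^C_{k+1}-h_kt_k^2\,\beta_k(m_k,v_k)
&\le t_k^2\big[(1-w_k)\ell_{y_k}(x_k)+w_k\ell_{y_k}(0)\big]+2|v_k|^2\\
&\le t_k^2(1-w_k)f(x_k)+2|v_k|^2 .
\end{align*}
This is at most $E_k^C$, because $t_k^2(1-w_k)=t_{k-1}^2-h_k^2$ and $f\ge0$. Taking expectations as before gives \eqref{meanC}.
\end{proof}

\begin{remark}
This is Proposition 5.2 of \citet{LO}, with the sign corrected as in Remark~\ref{rem:misprints}. The condition $w_k\le1$ is implicit there: their proof multiplies an inequality by $1-w_k$. It cannot be dropped. Take $f(x)=x^2/2$, $L=\sigma=1$, $x_0=0$, $h_0=1/3$, $h_1=1$, and independent random signs $e_0,e_1$. Then $(x_1,v_1)=(-e_0/3,-e_0/18)$ and $(x_2,v_2)=(-e_1,-e_0/9-2e_1/3)$. So $\EE[E_1^C]=1/81$, while $\EE[E_2^C]=2/81+h_1^2t_1^2$.
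\end{remark}

\subsection{Convergence rate for the last iterate}

\begin{proposition}\label{prop:rateC}
Let $f$ be convex and $L$-smooth, assume \eqref{noise}, and let $h_k=c/(k+1)^{3/4}$ with $0<c\le1/\sqrt L$. The sequence $\theta_k=k^{-1/4}\sum_{j=1}^kj^{-3/4}$ increases from $\theta_1=1$ to the limit $4$, and for all $k\ge1$,
\begin{equation}\label{rateC}
\EE[f(x_k)-f^*]\le\frac1{\sqrt k}\left(\frac{E_0^C}{\theta_k^2c^2}+c^2\sigma^2\Big(\frac1{\theta_k^2}+\log k\Big)\right).
\end{equation}
In particular, if $\sigma>0$, then for all sufficiently large $k$,
\begin{equation}\label{printed}
\EE[f(x_k)-f^*]\le\frac1{\sqrt k}\left(\frac{E_0^C}{16c^2}+c^2\sigma^2(1+\log k)\right).
\end{equation}
\end{proposition}

\begin{proof}
With $q_j=(1-1/j)^{1/4}$ we have
\[
j^{-3/4}=\big(j^{1/4}-(j-1)^{1/4}\big)\,(1+q_j+q_j^2+q_j^3).
\]
So $\theta_k$ is a running weighted average, with total weight $k^{1/4}\to\infty$, of a sequence which increases from $1$ to $4$. Hence $\theta_k$ does the same.

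Now $t_{j-1}=c\,\theta_j\,j^{1/4}$, so $h_{j-1}^2t_{j-1}^2=c^4\theta_j^2/j$. Summing \eqref{meanC},
\[
c^2\theta_k^2\sqrt k\;\EE[f(x_k)-f^*]\le\EE[E_k^C]\le E_0^C+c^4\sigma^2\sum_{j=1}^k\frac{\theta_j^2}j\le E_0^C+c^4\sigma^2\,(1+\theta_k^2\log k),
\]
which is \eqref{rateC}. Finally, $(E_0^C/c^2+c^2\sigma^2)/\theta_k^2$ tends to $E_0^C/(16c^2)+c^2\sigma^2/16$. For $\sigma>0$ this is less than $E_0^C/(16c^2)+c^2\sigma^2$, and \eqref{printed} follows.
\end{proof}

\begin{remark}\label{rem:false}
\citet[Proposition 5.4]{LO} assert \eqref{printed} for every $k$. The last step of their proof uses $t_{k-1}\ge4ck^{1/4}$, that is $\theta_k\ge4$, whereas $\theta_k<4$. The assertion itself fails. Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise, and take $L=c=1$, $x_0=v_0=3$ and $e_0=0$. Then $E_0^C=18$, $x_1=2$ and $f(x_1)-f^*=3/2$. At $k=1$ the right hand side of \eqref{printed} is $9/8+\sigma^2$, which is smaller whenever $\sigma^2<3/8$.
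\end{remark}

\end{document}
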